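# Differentially Private Computation of Weighted Gini Indices and All Other Ratios of Pairwise Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gini index is a ratio of two sums over pairs of records, as are its survey-weighted and multivariate versions and many measures of association. Existing differentially private algorithms for such statistics need bounds on the data, need structure specific to the statistic, or search over a superpolynomial number of subsets. We present one polynomial-time algorithm that applies to every ratio of pairwise statistics and satisfies pure differential privacy. The summands may have any sign and any magnitude. With high probability, and up to rounding, the released value lies between the smallest and largest values obtainable by deleting $O(t^2\log t)$ of the observed records, where $t$ is $1/\varepsilon$ times a logarithmic factor. It also lies within an explicit second-order term of the range for $O(t)$ deletions. Exhaustive search attains the first guarantee with $O(t)$ deletions. We show that, under a planted clique hypothesis, polynomial-time algorithms require order $t^2$, so our guarantee is optimal up to the factor $\log t$. A second algorithm handles ratios of any fixed degree, including the Gini index with weights adjusted for nonresponse or calibration.

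*Keywords:* computational complexity; confidentiality; down sensitivity; survey weights; U-statistics.

## 1 Introduction

Many summaries of economic data compare people two at a time. The Gini index divides one sum over pairs of people by another. So do the concentration index, the Gini correlation, Kendall's tau, the area under the ROC curve, and the slope of a simple regression. Agencies compute these statistics from confidential records, whose incomes and survey weights often have no natural upper limit.

Lan and Reiter (2025) give a differentially private algorithm for the unweighted Gini index. They bound the incomes, use the structure of sorted data to find how far $k$ records can move the index, and calibrate noise by smooth sensitivity (Nissim et al., 2007). Each new statistic requires a new analysis of this kind; see Li and Reiter (2026) for generalized entropy indices. Lan and Reiter leave the weighted Gini index as an open problem. Their work raises a broader question. Can a single efficient algorithm release all such statistics, without bounds on the records, with an error no larger than the effect of removing a few people from the observed data?

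Without the demand for efficiency, the answer is known. Let $\mathcal Y$ be a finite set of possible outputs, let $\beta$ be a failure probability, and let $t=\varepsilon^{-1}\log(2|\mathcal Y|/\beta)$. Building on Fang et al. (2022), Linder et al. (2025) release any statistic within the range of values that it takes after $O(t)$ deletions. Their algorithm evaluates the statistic on $n^{O(t)}$ subsets of the $n$ records. They show that both the depth and this cost are essentially unavoidable for black-box statistics.

Polynomial-time methods cover narrower classes. Linear programming handles sums of nonnegative terms (Kasiviswanathan et al., 2013; Chen and Zhou, 2013; Fang et al., 2022). Chaudhuri et al. (2024) treat U-statistics under boundedness or tail conditions, and Cummings and Durfee (2020) treat several particular statistics, including the variance. One could split a ratio into nonnegative sums and release each sum. This discards the cancellation that makes the ratio stable, and it incurs an error that depends on the unknown scale of the sums (Dong and Yi, 2023).

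We answer the question for all ratios of pairwise statistics, and we determine what efficiency costs.

1. One polynomial-time algorithm releases every such ratio within its range under $O(t^2\log t)$ deletions. The same release is within a second-order term of the range under $O(t)$ deletions (Theorem 4.1).
2. Under the strongish planted clique hypothesis, depth of order $t^2$ is necessary in polynomial time, even if the error may exceed the width of the range by a constant factor (Theorem 4.2).
3. Ratios of any fixed higher degree can be released in polynomial time, with an error bounded by jackknife differences of the observed data (Theorem 4.3).

Section 2 introduces the class of statistics and the accuracy criterion. Section 3 describes the algorithms, and Section 4 contains the theorems. Section 5 applies them to weighted Gini indices. Section 6 discusses limitations and open problems.

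## 2 Background

A dataset $X$ is a finite set of $n$ records from an arbitrary universe. Records carry distinct identifiers. We fix a public ordering of all possible pairs of records, for example by their binary encodings, and use it to break ties.

### 2.1 Gini Index and Pairwise Statistics

A statistic $p$ has *degree at most $m$* if
$$p(Y)=\sum_{T\subseteq Y,\ |T|\le m}c_T,$$
where $c_T$ depends only on the records in $T$. We assume that the coefficients are rational and computable in polynomial time. When $m=2$, we call $p$ *pairwise* and write
$$p(Y)=c+\sum_{i\in Y}b_i+\sum_{\{i,j\}\subseteq Y}q_{ij}.$$
For $w\in[0,1]^X$, let $\bar p(w)=\sum_{T\subseteq X}c_T\prod_{i\in T}w_i$. This is the expected value of $p$ when each record $i$ is retained independently with probability $w_i$.

We study ratios $f=P/Q$ of pairwise statistics. For incomes $x_i$ and survey weights $v_i$, the weighted Gini index is
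$$g(X)=\frac{\sum_{i<j}v_iv_j|x_i-x_j|}{\left(\sum_iv_i\right)\left(\sum_iv_ix_i\right)}.\tag{1}$$
Its denominator equals $\sum_iv_i^2x_i+\sum_{i<j}v_iv_j(x_i+x_j)$, so $g$ is such a ratio. Multivariate versions replace $|x_i-x_j|$ with a distance between vectors. The slope from regressing $u$ on $x$ has pair coefficients $(x_i-x_j)(u_i-u_j)$ in the numerator and $(x_i-x_j)^2$ in the denominator.

### 2.2 Differential Privacy

Two datasets are *neighbors* if one is obtained by deleting a record from the other. A mechanism $\mathcal M$ is $\varepsilon$-differentially private, or $\varepsilon$-DP, if
$$\Pr(\mathcal M(X)\in O)\le e^\varepsilon\Pr(\mathcal M(X')\in O)$$
for all neighbors $X,X'$ and all events $O$ (Dwork et al., 2006). Changing a record amounts to two such steps. The *sensitivity* of a function is its largest change between neighbors.

We use one standard privacy result, the analysis of AboveThreshold (Dwork and Roth, 2014, Theorem 3.23). Take a sequence of functions, each of sensitivity at most $\Delta$. Add independent Laplace noise of scale $4\Delta/\varepsilon$ to each, and Laplace noise of scale $2\Delta/\varepsilon$ to a fixed threshold. Then the index of the first noisy value that falls below the noisy threshold is $\varepsilon$-DP.

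### 2.3 Down Sensitivity

When incomes are unbounded, one added record can move the Gini index close to one. A useful accuracy criterion should therefore refer only to records that are present. Let
$$B_R(X)=\{Y\subseteq X:|X\setminus Y|\le R\}.$$

**Definition 2.1 (Deletion range).** Suppose $Q>0$ on $B_R(X)$. Let $f_R^-(X)$ and $f_R^+(X)$ be the minimum and maximum of $f$ on $B_R(X)$. The *deletion range at depth $R$* is $[f_R^-(X),f_R^+(X)]$. We denote its width by $DS_R(X)$.

This width is within a factor of two of the down sensitivity used by Linder et al. (2025). It is a natural benchmark, because an $\varepsilon$-DP mechanism cannot reliably distinguish $X$ from members of $B_R(X)$ when $R$ is small compared with $1/\varepsilon$; compare Asi and Duchi (2020). For the unweighted Gini index, the endpoints are attained by the minimal and maximal Gini subsets of Lan and Reiter (2025). Our algorithm lands between the endpoints without computing either one.

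## 3 Algorithms

Fix a public grid $\mathcal Y$ with spacing $\eta$. For the Gini index, this is a grid on $[0,1]$. Set
$$K=\left\lceil \frac{200}{\varepsilon}\ln\frac{2|\mathcal Y|}{\beta}\right\rceil,\qquad \Lambda=4K^2,\qquad k^*=2K+\lceil2\Lambda\ln\Lambda\rceil .$$
Let $R(k)=2k+K+2$. The two depths in our guarantees are
$$r=R(K)=3K+2,\qquad R^*=R(k^*)=O(K^2\log(2K)).$$

Deciding whether $f>y$ amounts to finding the sign of the pairwise statistic $p_y=P-yQ$. We construct a score of constant sensitivity that equals $K$ when $p_y$ is positive throughout $B_{R^*}(X)$, and equals zero when $p_y$ is nowhere positive there. The score is unchanged when $p_y$ is multiplied by a positive constant. Hence the scale of the data never has to be estimated or released.

Algorithm 1 treats a pairwise function whose pair coefficients are small. For a vector $d$, let $\operatorname{top}_s(d)=\max_{|A|\le s}\sum_{u\in A}d_u$, where $A$ may be empty.

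> **Algorithm 1: LinearScore**
>
> **Input:** a pairwise function $h$, a finite set $Z$, and a bound $M$ on the absolute pair coefficients of $h$ within $Z$.
>
> 1. For $u\in Z$, compute $d_u=h(Z)-h(Z\setminus\{u\})$.
> 2. For $s=1,\dots,K$, compute
> $$V_s(Z)=h(Z)+\operatorname{top}_{K-s}(-d)-\operatorname{top}_s(d)-(K+s)KM.$$
> 3. Return $\rho(h,Z,M)$, the largest $s$ with $V_s(Z)>0$, or zero if there is none.

To reduce a general pairwise $p$ to this case, call $|q_{ij}|$ the *size* of the pair $\{i,j\}$. Scan all pairs in $X$ in decreasing order of size, and accept a pair whenever both of its records are still unmatched. Let $e_1,e_2,\dots$ be the accepted pairs, with sizes $N_1\ge N_2\ge\cdots$. We use three further quantities.

- $F_k(X)$ is the set of records outside the first $k$ accepted pairs, or outside all of them if there are fewer than $k$.
- $J_N(X)$ is the number of accepted pairs of size greater than $N\ge0$.
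- $F^N(X)=F_{J_N(X)}(X)$. Every pair within this set has size at most $N$.

We delete the accepted pairs of size above $N$, and we give weight $1/2$ to the rest of the first $k$ pairs. We also hold one designated pair $e\subseteq X$ at weight $1/2$. To express this, split each record $i\notin e$ into two *tokens*, $(i,1)$ and $(i,2)$. For a set $Z$ of tokens, define $h_e(Z)=\bar p(w)$, where $w_i=1/2$ for $i\in e$, and otherwise $w_i$ is half the number of tokens of $i$ in $Z$.

The function $h_e$ is pairwise and does not otherwise depend on the dataset. Its pair coefficient is $q_{ij}/4$ for tokens of different records $i$ and $j$, and zero for the two tokens of one record. For given $k$, let
$$Z(X,N,e)=\{(i,1):i\in F^N(X)\setminus e\}\ \cup\ \{(i,2):i\in F_k(X)\setminus e\}.$$
When $J_N(X)\le k$, we have $F_k(X)\subseteq F^N(X)$. The pair coefficients of $h_e$ within $Z(X,N,e)$ are then at most $N/4$ in absolute value.

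> **Algorithm 2: PairScore**
>
> **Input:** a pairwise statistic $p$, a dataset $X$, and an integer $k\ge K$.
>
> 1. Compute the greedy matching.
> 2. For each $N\in\{0,N_1,N_2,\dots\}$ with $J_N(X)<k$, and each pair $e\subseteq X$, compute $\rho_{N,e}=\rho(h_e,Z(X,N,e),N/4)$.
> 3. Call $s\in\{1,\dots,K\}$ *feasible* if some such $N$ has $J_N(X)\le k-s$ and admits $s$ disjoint pairs $e$ with $\rho_{N,e}\ge s$.
> 4. Return $\sigma_k(p,X)$, the largest feasible $s$, or zero if there is none.

For each $N$ and $s$, Step 3 is a maximum matching problem, which can be solved in polynomial time (Edmonds, 1965).

> **Algorithm 3: Release**
>
> **Input:** pairwise statistics $P$ and $Q$, a dataset $X$, and $\mathcal Y,\varepsilon,\beta$.
>
> 1. Draw $\zeta\sim\text{Laplace}(24/\varepsilon)$.
> 2. For $y\in\mathcal Y$ in increasing order, compute
> $$S_y=\sigma_{k^*}(p_y,X)+\sigma_K(p_y,X)-\sigma_K(-p_y,X)$$
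> and draw $\zeta_y\sim\text{Laplace}(48/\varepsilon)$.
> 3. Return as $\tilde f$ the first $y$ with $S_y+\zeta_y\le K/2+\zeta$. If there is none, return $\max\mathcal Y$.

The four incomes $(3,6,7,7.5)$ used by Lan and Reiter (2025) show why the matching helps. Take $q_{ij}=|x_i-x_j|$. The accepted pairs are $\{3,7.5\}$ and $\{6,7\}$, so $F^N=\{6,7\}$ for $N=2$. Now add an income of $100$. The accepted pairs become $\{3,100\}$ and $\{6,7.5\}$. Every pair has changed, yet $F^N=\{6,7,7.5\}$ has changed by only one record.

## 4 Analysis

Sections 4.1 and 4.2 establish three lemmas, which Section 4.3 combines into the main theorem. Section 4.4 gives the lower bound, and Section 4.5 treats higher degrees.

### 4.1 Nearly Linear Statistics

**Lemma 4.1.** *Suppose the pair coefficients of $h$ within $Z$ are at most $M$ in absolute value.*

1. *Deleting one element of $Z$ changes $\rho(h,Z,M)$ by at most one.*
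2. *If $\rho(h,Z,M)>0$, then $h(Z\setminus C)>0$ for some $C$ with $|C|\le K$.*
3. *If $h(Z\setminus C)>3K^2M$ whenever $|C|\le K$, then $\rho(h,Z,M)=K$.*

*Proof.* Let $Z'=Z\setminus\{j\}$, and let $d^\circ$ be $d$ with coordinate $j$ omitted. For every $a\ge0$,
$$\operatorname{top}_a(d)\le\operatorname{top}_a(d^\circ)+\max(d_j,0)\le\operatorname{top}_{a+1}(d).$$
The same inequalities hold for $-d$. Define
$$L_s=h(Z)+\operatorname{top}_{K-s}(-d)-\operatorname{top}_s(d),\qquad L_s^\circ=h(Z')+\operatorname{top}_{K-s}(-d^\circ)-\operatorname{top}_s(d^\circ).$$
Since $h(Z')=h(Z)-\max(d_j,0)+\max(-d_j,0)$, the inequalities give $L^\circ_{s-1}\ge L_s$ and $L_{s-1}\ge L_s^\circ$.

The vector that Algorithm 1 computes on $Z'$ differs from $d^\circ$ by at most $M$ in each coordinate. Using it in place of $d^\circ$ changes $L_s^\circ$ by at most $KM$. The penalty $(K+s)KM$ falls by exactly $KM$ when $s$ falls by one. Thus $V_{s-1}(Z')\ge V_s(Z)$ and $V_{s-1}(Z)\ge V_s(Z')$ for $2\le s\le K$, which proves the first claim.

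The two maxima in $L_s$ are attained on disjoint sets, one with $d_u<0$ and the other with $d_u>0$. Their union $C$ has at most $K$ elements, and $L_s=h(Z)-\sum_{u\in C}d_u$. The difference $h(Z\setminus C)-L_s$ is the sum of the pair coefficients within $C$, so its absolute value is at most $K^2M/2$. Hence
$$h(Z\setminus C)-3K^2M\le V_s(Z)\le h(Z\setminus C).$$
The other two claims follow. ∎

### 4.2 Greedy Matching and Half Weights

The next lemma uses the alternating path argument familiar from online matching (Karp et al., 1990).

**Lemma 4.2.** *Let $X$ and $X'$ be neighbors. For every $N\ge0$ and $k\ge1$,*
$$|J_N(X)-J_N(X')|\le1,\qquad |F^N(X)\,\triangle\,F^N(X')|\le1,\qquad |F_k(X)\,\triangle\,F_k(X')|\le3.$$

*Proof.* Let $X'=X\cup\{z\}$. Run both greedy scans along the ordered list of pairs in $X'$. We claim that their sets of unmatched records always differ in exactly one record. This holds at the start. A pair accepted by both scans, or by neither, preserves it. A pair accepted by only one scan consists of the extra record and a shared record, and the shared record then becomes the only difference.

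Counting unmatched records shows that the scan on $X'$ has always accepted either the same number of pairs as the scan on $X$, or one more. Stopping after all pairs of size greater than $N$ gives the first two bounds.

For the third, stop when the scan on $X'$ accepts its $k$th pair, or at the end if it never does. The scan on $X$ needs at most one further pair to reach $F_k(X)$, and this changes at most two more records. ∎

Deleting large pairs is not enough by itself, because the remaining value of $p$ could be too close to zero for Lemma 4.1 to apply. The half weights supply the missing margin. If $p$ stays positive under deletions, then large pair coefficients of either sign force its average to be large.

**Lemma 4.3.** *Suppose $p>0$ on $B_R(X)$. Let $w\in[0,1]^X$ have at most $R$ coordinates different from one. If $\mathcal P$ is a collection of disjoint pairs whose records all have weight $1/2$, then*
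$$\bar p(w)>\frac14\sum_{\{i,j\}\in\mathcal P}|q_{ij}|.$$

*Proof.* Draw a subset $Y$ as follows, making all choices independently.

- For a pair in $\mathcal P$ with $q_{ij}\ge0$, retain exactly one of its records, chosen by a fair coin.
- For a pair in $\mathcal P$ with $q_{ij}<0$, retain both records or neither, chosen by a fair coin.
- Retain each other record $i$ with probability $w_i$.

Every record $i$ is retained with probability $w_i$. Every pair $\{i,j\}\notin\mathcal P$ is retained with probability $w_iw_j$. A pair in $\mathcal P$ is retained with probability $0$ or $1/2$ instead of $1/4$. Therefore
$$\mathbb E\,p(Y)=\bar p(w)-\frac14\sum_{\{i,j\}\in\mathcal P}|q_{ij}|.$$
The left side is positive because $Y$ always belongs to $B_R(X)$. ∎

### 4.3 Privacy and Accuracy

**Proposition 4.1.** *Let $p$ be pairwise and let $k\ge K$.*

1. *The score $\sigma_k(p,\cdot)$ has sensitivity at most four.*
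2. *If $p\le0$ on $B_{R(k)}(X)$, then $\sigma_k(p,X)=0$.*
3. *If $n\ge R(k)$ and $p>K^2\max_{\{i,j\}\subseteq X}|q_{ij}|$ on $B_{R(k)}(X)$, then $\sigma_k(p,X)=K$.*
4. *If $n\ge R^*$ and $p>0$ on $B_{R^*}(X)$, then $\sigma_{k^*}(p,X)=K$.*

*Proof.* We first observe that the score is unchanged if Algorithm 2 allows every real $N\ge0$. Lowering $N$ to the largest element of $\{0,N_1,N_2,\dots\}$ that does not exceed it preserves $J_N$ and the token sets. It also cannot decrease any $V_s$.

*Claim 1.* Suppose $s\ge5$ is feasible for $X$ with threshold $N$, and let $X'$ be a neighbor. By Lemma 4.2, $J_N(X')\le k-s+1$. At least $s-1$ of the $s$ disjoint pairs lie in $X'$.

For each such pair $e$, the sets $Z(X,N,e)$ and $Z(X',N,e)$ differ in at most four tokens, and both satisfy the coefficient bound $N/4$. Pass from one set to the other through their intersection. By Lemma 4.1, $\rho_{N,e}$ changes by at most four. Thus $s-4$ is feasible for $X'$. Since scores are nonnegative and the argument is symmetric, the claim follows.

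*Claim 2.* Suppose $J_N(X)\le k$ and $|C|\le K$. The weight vector associated with $Z(X,N,e)\setminus C$ differs from one in at most $2k+2+K=R(k)$ coordinates. Consequently,
$$h_e(Z(X,N,e)\setminus C)\ \text{ is an average of values of } p \text{ on } B_{R(k)}(X).\tag{2}$$
If all these values are nonpositive, Lemma 4.1 gives $\rho_{N,e}=0$ for every $N$ and $e$ considered.

*Claim 3.* Take $N=\max|q_{ij}|$, so that $J_N(X)=0$. By (2) and Lemma 4.1, every pair has $\rho_{N,e}=K$. There are $K$ disjoint pairs because $n\ge2K$.

*Claim 4.* Write $k=k^*$. The greedy matching has at least $k$ pairs. It suffices to find $N$ with $J_N(X)\le k-K$ such that
$$h_e(Z(X,N,e)\setminus C)>\tfrac34K^2N\quad\text{for all } e\in\{e_1,\dots,e_K\}\text{ and }|C|\le K.\tag{3}$$
Let $T_a=N_a+\dots+N_k$ and $a^*=k-K+1$. There are two cases, according to how quickly the sizes decay.

First suppose that $T_a\ge\Lambda N_a$ for some $a\le a^*$. Take $N=N_a$, so that $J_N(X)\le a-1\le k-K$. Before $C$ is removed, every record in $e_a,\dots,e_k$ has weight $1/2$. Removing $C$ disturbs at most $K$ of these pairs, each of size at most $N$. Applying Lemma 4.3 to the others gives
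$$h_e(Z(X,N,e)\setminus C)>\frac{T_a-KN}{4}\ge\frac{(4K^2-K)N}{4}\ge\frac34K^2N.$$

Now suppose that $T_a<\Lambda N_a$ for every $a\le a^*$. Then $T_{a+1}=T_a-N_a\le(1-1/\Lambda)T_a$ for $a<a^*$. Take $N=N_{a^*}$, so that again $J_N(X)\le k-K$. Since $a^*-K\ge2\Lambda\ln\Lambda$,
$$N\le T_{a^*}\le e^{-(a^*-K)/\Lambda}\,T_K\le N_K/\Lambda.$$
The designated pair $e$ has size at least $N_K$, and it keeps its half weights whatever $C$ is. Applying Lemma 4.3 to this pair alone gives
$$h_e(Z(X,N,e)\setminus C)>N_K/4\ge K^2N.$$
Thus (3) holds in both cases. ∎

**Theorem 4.1.** *Let $f=P/Q$ be any ratio of pairwise statistics. Algorithm 3 is $\varepsilon$-DP on all datasets. Its running time is polynomial in the input length, $|\mathcal Y|$ and $K$.*

*Suppose $\min\mathcal Y\le f(X)\le\max\mathcal Y$. With probability at least $1-\beta$, both of the following statements hold.*

*(a) If $n\ge R^*$ and $Q>0$ on $B_{R^*}(X)$, then*
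$$f^-_{R^*}(X)\le\tilde f\le f^+_{R^*}(X)+\eta.$$

*(b) If $n\ge r$ and $Q>0$ on $B_r(X)$, then*
$$f_r^-(X)-\frac{K^2\Gamma}{Q_{\min}}\le\tilde f\le f_r^+(X)+\frac{K^2\Gamma}{Q_{\min}}+\eta.$$
*Here $Q_{\min}$ is the minimum of $Q$ on $B_r(X)$, and $\Gamma$ is the largest absolute pair coefficient within $X$ of any $p_y$ with $y\in\mathcal Y$.*

*Proof.* By Proposition 4.1, each $S_y$ has sensitivity at most $12$. Privacy follows from the AboveThreshold result. Each score requires polynomially many arithmetic operations, sorts and maximum matchings.

Each of the $|\mathcal Y|+1$ noise variables has absolute value at least $K/4$ with probability at most $e^{-\varepsilon K/192}\le\beta/(2|\mathcal Y|)$. With probability at least $1-\beta$, none does. On this event, the algorithm passes every $y$ with $S_y\ge K$, and it stops no later than the first $y$ with $S_y\le0$.

For (a), let $y<f^-_{R^*}(X)$. Then $p_y=Q(f-y)$ is positive on $B_{R^*}(X)$. Hence $\sigma_{k^*}(p_y,X)=K$ and $\sigma_K(-p_y,X)=0$, so $S_y\ge K$. If instead $y\ge f^+_{R^*}(X)$, both scores of $p_y$ vanish, so $S_y\le0$.

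For (b), let $y<f_r^-(X)-K^2\Gamma/Q_{\min}$. Then $p_y>K^2\Gamma$ on $B_r(X)$. Hence $\sigma_K(p_y,X)=K$ and $\sigma_K(-p_y,X)=0$, so $S_y\ge K$. If instead $y>f_r^+(X)+K^2\Gamma/Q_{\min}$, these two scores are $0$ and $K$, respectively. Since $\sigma_{k^*}\le K$, we have $S_y\le0$.

The stated bounds follow because the grid covers $f(X)$ and has spacing $\eta$. ∎

The algorithm is not given $\Gamma$ or $Q_{\min}$. Part (a) involves no magnitudes at all.

### 4.4 Necessity of Quadratic Depth

The depth in part (a) is roughly the square of the depth attained by exhaustive search. We show that this loss is inherent, using the hypothesis of Manurangsi et al. (2021) in the following form.

**Strongish planted clique hypothesis.** There are constants $\delta\in(0,1/2)$ and $c_0>0$ with the following property. No randomized algorithm running in time $\nu^{c_0\log_2\nu}$ distinguishes the random graph $G(\nu,1/2)$ from the same graph with a randomly planted clique of size $\kappa=\lceil\nu^\delta\rceil$, with both error probabilities at most $1/3$ for all large $\nu$.

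For the hard statistic, let each record contain a finite set $z_i$ of items, and put
$$f(X)=\sum_i|z_i|-\sum_{i<j}|z_i\cap z_j|.\tag{4}$$
This is pairwise, with $Q=1$. When no item belongs to more than two people, it is the number of distinct items, a statistic studied by Knop and Steinke (2023).

**Theorem 4.2.** *Assume the strongish planted clique hypothesis. For every $a\ge1$ there is $c>0$ such that the following holds. Let $t\ge200$ and $R\ge1$ be integers, let $\lambda\ge1$, and set $\varepsilon=1/t$. Suppose an $\varepsilon$-DP mechanism for (4) receives a dataset and a public grid of $51$ points with spacing $\eta$, and has these two properties.*

1. *It runs in time $O(L^a)$ on inputs of length $L$. The implied constant may depend on $t$, $R$ and $\lambda$.*
2. *Whenever $n\ge R$ and the grid covers $f(X)$, its error is at most $\lambda DS_R(X)+\eta$ with probability at least $0.9$.*

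*Then $\lambda R\ge ct^2$.*

In this setting, Algorithm 3 achieves $\lambda=1$ and $R=O(t^2\log t)$, with an exponent $a$ that does not depend on $t$. The algorithm of Linder et al. (2025) achieves $\lambda=1$ and $R=O(t)$ with $n^{O(t)}$ evaluations.

The proof uses the randomized graph product of Berman and Schnitger (1992), as Manurangsi et al. (2021) do for dense subgraph problems. Let $G$ be a graph on $\nu$ vertices, and set
$$\gamma=\frac{c_0}{4a},\qquad \ell=\lceil\gamma\log_2\nu\rceil,\qquad n=\left\lceil\frac{3t}{4}\Big(\frac\nu\kappa\Big)^{\ell}\right\rceil,\qquad D=\left\lceil\frac{16}{\gamma\delta}\right\rceil.$$
Draw $n$ independent uniform $\ell$-tuples of vertices of $G$. Form a graph $H$ on their indices. Join two indices when every two distinct vertices, one from each tuple, are adjacent in $G$.

Let $\Omega$ be the planted clique, or the empty set if none was planted. Let $A$ be the set of indices whose tuples lie entirely in $\Omega$. Then $A$ is a clique of $H$. Write $e_H(S)$ for the number of edges of $H$ within $S$. The next lemma, proved in the Appendix, shows that $H$ is locally sparse apart from $A$.

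**Lemma 4.4.** *Fix $t$ and $R$. Under either distribution of $G$, the following holds with probability $1-o(1)$ as $\nu\to\infty$. If $|A|\le t$, then every set $B$ of at most $R$ indices outside $A$ satisfies*
$$e_H(A\cup B)-e_H(A)\le D|B|.$$

*Proof of Theorem 4.2.* Put $c=1/(100D)$ and suppose $\lambda R<ct^2$. Construct $X$ by letting $z_i$ be the set of edges of $H$ incident to $i$. If $H$ has $E$ edges, then
$$f(X\setminus S)=E-e_H(S).$$
Use the grid $\{E-j\eta:j=0,\dots,50\}$ with $\eta=t^2/100$. When $|A|\le t$ and the conclusion of Lemma 4.4 holds, this grid covers $f(X\setminus A)$, and $DS_R(X\setminus A)\le DR$. On $X\setminus A$, the mechanism therefore has error at most $2\eta$ with probability at least $0.9$.

If no clique was planted, $A$ is empty. The output on $X$ is then below $E-5\eta$ with probability at most $0.1$.

If a clique was planted, $|A|$ is binomial with mean tending to $3t/4$. By Chebyshev's inequality, $t/2\le|A|\le t$ with probability at least $0.9$ for large $\nu$. In that case $e_H(A)\ge10\eta$, so the output on $X\setminus A$ is below $E-5\eta$ with probability at least $0.9$. The datasets $X$ and $X\setminus A$ differ in at most $1/\varepsilon$ records. By privacy, the same event has probability at least $0.9/e>0.3$ on $X$.

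A constant number of independent runs on $X$ thus distinguishes the two distributions of $G$, with both error probabilities below $1/3$. The input has length $O(n^3)$, and $n\le t\nu^\ell$. The total time is at most $\nu^{(3a\gamma+o(1))\log_2\nu}$. Since $3a\gamma<c_0$, this contradicts the hypothesis. ∎

### 4.5 Statistics of Higher Degree

For higher degrees we prove a guarantee analogous to Theorem 4.1(b). For $p$ of degree at most $m$, define the jackknife differences
$$\Delta_Tp=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,p(X\setminus S),$$
and put
$$\mathcal E(p)=\sum_{j=1}^m\binom Kj\max_{T\subseteq X,\ |T|=j}|\Delta_Tp|.$$
These quantities involve only subsets of the observed data.

**Theorem 4.3.** *Fix $m$, and let $f=P/Q$, where $P$ and $Q$ have degree at most $m$. There is an $\varepsilon$-DP mechanism, with running time polynomial in the input length, $|\mathcal Y|$ and $K$, that has the following property. If $Q(X)>0$, $\mathcal E(Q)\le Q(X)/2$, and the grid covers $\theta=f(X)$, then with probability at least $1-\beta$,*
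$$|\tilde f-\theta|\le\frac{2\,\mathcal E(P-\theta Q)}{Q(X)}+\eta.$$

The mechanism scores $p_y$ by a game. One player deletes records to raise $p_y$, and the other deletes records to lower it. Relaxing both players' strategies as in Sherali and Adams (1990) makes the game a linear program. Hopkins et al. (2023) similarly use convex relaxations to obtain scores of low sensitivity in statistical estimation. The proof is in the Appendix.

## 5 Illustrations

### 5.1 Gini Index with Fixed Weights

Suppose each record contains a confidential weight $v_i>0$ and a confidential income $x_i\ge0$, with no bound on either. Let
$$\omega=\frac{\max_iv_i}{\sum_iv_i},\qquad \chi=\frac{\max_iv_ix_i}{\sum_iv_ix_i}$$
be the largest shares of population and of income represented by one record.

**Proposition 5.1.** *Apply Algorithm 3 to (1), with a grid from $0$ to $1$. If $\omega,\chi\le1/(2r)$, then with probability at least $1-\beta$ the release $\tilde g$ is within $8K^2\omega\chi+\eta$ of $[g_r^-(X),g_r^+(X)]$. In particular,*
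$$|\tilde g-g(X)|\le r(\omega+\chi)+8K^2\omega\chi+\eta.$$

*Proof.* For $Y\in B_r(X)$, we have $Q(Y)\ge(1-r\omega)(1-r\chi)Q(X)\ge Q(X)/4$. For $y\in[0,1]$, each pair coefficient of $p_y$ has absolute value at most $v_iv_j(x_i+x_j)\le2\omega\chi Q(X)$. Theorem 4.1(b) gives the first claim.

Next, $0\le P(X)-P(Y)\le Q(X)-Q(Y)$. Hence $g(X)$ is a weighted average of $g(Y)\in[0,1]$ and another number in $[0,1]$. The second number has weight $1-Q(Y)/Q(X)\le r(\omega+\chi)$, which gives the second claim. ∎

With equal weights, $\chi=\max_ix_i/(n\bar x)$. This plays the role of $(U-L)/(n\bar x)$ in Lan and Reiter (2025), with the observed maximum in place of their public income range $[L,U]$. When $\omega$ and $\chi$ are of order $1/n$, the additional term $8K^2\omega\chi$ is of order $K^2/n^2$.

### 5.2 Gini Index with Adjusted Weights

Adjusted weights are harder to handle, since deleting one respondent changes the weights of others. Let $u_i\in\mathbb R^d$ be auxiliary variables with public population totals $\tau$. The linear calibration weights of Deville and Särndal (1992) are
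$$v_i^*=v_i\Big\{1+u_i^\top\Sigma^{-1}\Big(\tau-\sum_jv_ju_j\Big)\Big\},\qquad \Sigma=\sum_jv_ju_ju_j^\top.$$
By the adjugate formula, $v_i^*\det\Sigma$ is a polynomial of degree at most $d$ in the indicators of which records are present. Substitute $v_i^*$ in (1), and multiply the numerator and denominator by $(\det\Sigma)^2$. Both then have degree at most $2d+2$.

Theorem 4.3 therefore applies for every fixed $d$, and its privacy guarantee accounts for the recomputation of all the weights. Post-stratification on $d$ cells is a special case. Nonresponse adjustment within $d$ weighting classes gives the same degree, after clearing the $d$ respondent totals from the denominators.

The $j=1$ term of the resulting error bound is
$$2K\max_i\frac{|Q(X\setminus\{i\})|}{Q(X)}\,\big|g(X\setminus\{i\})-g(X)\big|,$$
provided that the leave-one-out indices are defined. Thus the first-order term is set by the ordinary jackknife of the calibrated index on the observed sample.

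## 6 Discussion

Ratios of pairwise statistics can be released privately and efficiently without bounds on the records and without a separate sensitivity analysis for each statistic. Under the planted clique hypothesis, the price of efficiency for this class is a squaring of the deletion depth, up to a logarithmic factor.

The results have several limitations. We have not optimized the constants or run experiments, and the constants as stated are too large for routine use. Where good public bounds exist, a mechanism designed for one statistic may well be more accurate. Our releases need not be unbiased. The lower bound is conditional, and it concerns the statistic (4), not the Gini index itself. The running time in Section 5.2 grows exponentially with the number of calibration variables.

Two theoretical questions remain. The first is whether the factor $\log t$ can be removed. The second is whether Theorem 4.1(a) extends to every fixed degree with a depth polynomial in $t$. Our proof does not give this extension. In a greedy matching of triples, one discrepancy can create two more, so Lemma 4.2 fails.

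## A Appendix

### A.1 Proof of Lemma 4.4

We first show that, with probability $1-o(1)$, any $D$ of the tuples together contain more than $D\delta\ell/2\ge8\log_2\nu$ distinct vertices. Let $b=\lfloor D\delta\ell/2\rfloor$. For large $\nu$, we have $n\le t\nu^{(1-\delta)\ell}$. A union bound over the $D$ indices, and over sets of $b$ vertices that could contain their tuples, bounds the failure probability by
$$n^D\nu^b(b/\nu)^{D\ell}\le\left\{t\,(D\ell\,\nu^{-\delta/2})^\ell\right\}^D=o(1).$$

Suppose this property holds, $|A|\le t$, and some $B$ violates the conclusion of the lemma. Choose $B$ minimal. It is nonempty, and each of its members has more than $D$ neighbors in $A\cup B$. Otherwise, removing that member would leave a violation.

Let $W$ be the set of vertices outside $\Omega$ that occur in the tuples indexed by $B$. Then $1\le|W|\le R\ell$, and all tuples indexed by $A\cup B$ lie in $\Omega\cup W$. Each vertex of $W$ is equal or adjacent to every vertex of at least $D$ of these tuples. For large $\nu$, it therefore has at least $6\log_2\nu$ neighbors in $G$ forced by the edges of $H$ within $A\cup B$. Each forced edge is counted at most twice, so at least $3|W|\log_2\nu$ distinct edges of $G$ with an endpoint in $W$ are forced.

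We bound the probability that such a configuration exists. Condition on $\Omega$ and fix $W$. For large $\nu$, the expected number of tuples lying in $\Omega\cup W$ is at most
$$n\{(\kappa+R\ell)/\nu\}^\ell\le t.$$
Hence the expected number of ways to choose at most $R+t$ such indices, together with a graph on them, is bounded by a constant $C_1$ that depends only on $R$ and $t$.

The edges of $G$ with an endpoint outside $\Omega$ are independent fair coin flips, and they are independent of the tuples. A choice that forces at least $3|W|\log_2\nu$ of these edges is realized with probability at most $\nu^{-3|W|}$. Summing over $W$ gives a total of at most
$$C_1\sum_{j\ge1}\nu^j\nu^{-3j}=o(1).\qquad ∎$$

### A.2 Proof of Theorem 4.3

**Relaxed deletions.** Associate a variable $a_i$ with each record, where $a_i=1$ represents deletion, and impose $a_i^2=a_i$. Call $a_i$ and $1-a_i$ *literals*. For an integer $s\ge0$, let $\mathcal K_s(X)$ be the set of linear functionals $E$ on polynomials of degree at most $m$ that satisfy three conditions.

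- $E[1]=1$.
- $E[\pi]\ge0$ for every product $\pi$ of at most $m$ literals.
- $E[(s-\sum_ia_i)\pi]\ge0$ for every product $\pi$ of at most $m-1$ literals.

This is a polytope with $n^{O(m)}$ variables and constraints. It contains evaluation at $a=0$, and $\mathcal K_s(X)\subseteq\mathcal K_{s+1}(X)$.

For $p$ with coefficients $c_T$, define the bilinear payoff
$$\Pi(E,E')=\sum_{T\subseteq X}c_T\,E\Big[\prod_{i\in T}(1-a_i)\Big]\,E'\Big[\prod_{i\in T}(1-a_i)\Big].$$
For $s=1,\dots,K$, let
$$\Phi_s(X)=\max_{E\in\mathcal K_{K-s}(X)}\ \min_{E'\in\mathcal K_s(X)}\Pi(E,E').$$
Dualizing the inner problem expresses $\Phi_s$ as a linear program of size $n^{O(m)}$. Define the score to be the largest $s$ with $\Phi_s(X)>0$, or zero if there is none.

**Sensitivity.** Let $X'=X\setminus\{j\}$. Restricting a functional to the variables of $X'$ maps $\mathcal K_s(X)$ into $\mathcal K_s(X')$, because $E[a_j\pi]\ge0$. Extending a functional by setting $a_j=1$ maps $\mathcal K_s(X')$ into $\mathcal K_{s+1}(X)$. If either player uses such an extension, all terms of $\Pi$ that involve $j$ vanish. The payoff then equals the payoff on $X'$ against the restriction of the other player's functional.

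Let $2\le s\le K$. Restrict an optimal first-player strategy for $\Phi_s(X)$. Any reply in $\mathcal K_{s-1}(X')$ extends to a reply in $\mathcal K_s(X)$, so $\Phi_{s-1}(X')\ge\Phi_s(X)$. Conversely, extend an optimal first-player strategy for $\Phi_s(X')$. Any reply in $\mathcal K_{s-1}(X)$ restricts to a reply in $\mathcal K_s(X')$, so $\Phi_{s-1}(X)\ge\Phi_s(X')$. The score thus has sensitivity at most one. Using it as $S_y$ for $p=p_y$ in Algorithm 3 gives an $\varepsilon$-DP mechanism.

**Accuracy.** Write $a^S=\prod_{i\in S}a_i$. For $E\in\mathcal K_s(X)$, let $M_j=\sum_{|S|=j}E[a^S]$. Summing the third condition over $\pi=a^S$ with $|S|=j<m$ gives $(j+1)M_{j+1}\le(s-j)M_j$. Since $M_0=1$ and each $M_j$ is nonnegative, it follows that $M_j\le\binom sj$.

The multilinear expansion of $p$ about $X$ is $\bar p(\mathbf 1-u)=\sum_T(\Delta_Tp)\prod_{i\in T}u_i$. Substitute $u_i=a_i+(1-a_i)a_i'$, and apply $E$ to $a$ and $E'$ to $a'$. This gives $\Pi(E,E')=\sum_T\mu_T\,\Delta_Tp$, where $\mu_\emptyset=1$ and
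$$0\le\mu_T=\sum_{S\subseteq T}E\big[a^S(1-a)^{T\setminus S}\big]\,E'\big[a^{T\setminus S}\big]\le\sum_{S\subseteq T}E[a^S]\,E'[a^{T\setminus S}].$$
The two players' budgets sum to $K$, so Vandermonde's identity yields $\sum_{|T|=j}\mu_T\le\binom Kj$. Consequently, $|\Phi_s(X)-p(X)|\le\mathcal E(p)$ for every $s$.

Finally, $\mathcal E$ is a seminorm, and $p_y=(P-\theta Q)+(\theta-y)Q$. If $|\theta-y|>2\mathcal E(P-\theta Q)/Q(X)$, then
$$\mathcal E(p_y)\le\mathcal E(P-\theta Q)+\tfrac12|\theta-y|\,Q(X)<|\theta-y|\,Q(X)=|p_y(X)|.$$
For such $y$, the score equals $K$ when $y<\theta$ and zero when $y>\theta$. The noise bound in the proof of Theorem 4.1 completes the proof. ∎
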